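# Anderson Acceleration for ADMM with a Residual Safeguard: Memory One Converges, Larger Memories Can Stall

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anderson acceleration of the alternating direction method of multipliers (ADMM) is often stabilized by a simple rule: an accelerated iterate is kept if it does not increase the primal residual norm. We ask whether this rule guarantees convergence on strongly convex problems, where the underlying Douglas–Rachford map is a contraction with factor $1-1/\kappa$. The answer depends on the number $m$ of previous iterates in use. For $m=1$ the solver converges linearly for every contraction and every initial point. Its worst-case iteration count has order exactly $\kappa^{5/2}\log(1/\varepsilon)$, against $\kappa\log(1/\varepsilon)$ without acceleration. For every $m\ge2$ and every contraction factor, however small, we construct a smooth strongly convex problem on which the solver converges to a point that is not a solution. Along this run all least-squares problems have unique solutions, and both the primal residual norm and the Douglas–Rachford envelope decrease strictly.

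## 1. Introduction

ADMM is a standard solver in geometry processing, physical simulation and imaging. Its iterations are cheap, but high accuracy can require many of them. Ouyang et al. [OPY\*20] address this by rewriting ADMM as Douglas–Rachford (DR) splitting and applying Anderson acceleration [And65] to the resulting fixed-point iteration.

Since an accelerated iterate can be worse than its predecessor, they test it with one of two merit functions. The first is the DR envelope, for which they prove convergence under a sufficient decrease condition. The second is the primal residual norm, which is only required not to increase. This second test is cheaper, has no parameters, and is used in most of their experiments, but it is offered as a heuristic.

We study the residual test in the setting most favorable to it. If the DR map is a contraction, then every rejection leads to an ordinary step that reduces the residual by a fixed factor, and no accepted step can undo this gain. The solver can fail only by accepting all but finitely many proposals while the residual levels off. An arbitrary sequence of proposals could do this. Anderson proposals, however, are computed by minimizing a model of the very quantity being tested. Can they keep passing the test without making progress?

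Our contributions are the following:

- For memory $m=1$ we prove global linear convergence for every contraction, with no bound on the mixing weights and no regularization. The residual drops by a constant factor every $O(\kappa^{5/2})$ iterations.
- We show that the exponent $5/2$ is exact, already for strongly convex piecewise quadratic problems.
- For every $m\ge2$ we show that the solver can converge to a non-solution. The same example defeats the envelope test with zero margin, which is also used in [OPY\*20].

## 2. Related Works

**Anderson Acceleration.** For affine contractions, each Anderson step reduces the residual by at least the contraction factor [TK15], so the residual test never rejects. Lerman and Zhang [LZ26] determine when the asymptotic factor is strictly better. For nonlinear maps and general memory, the local theory of [TK15] assumes bounded mixing weights.

**Failure without a Safeguard.** Mai and Johansson [MJ20] found a cycle of memory-one acceleration on a strongly convex problem. The closest work to ours is by Quartz, Liu and De Sterck [QLD26]. They prove that memory one converges globally when the Lipschitz constant is below a threshold, and that every memory $m\ge2$ can diverge for arbitrarily small Lipschitz constants. The residuals of their divergent orbits tend to infinity, so the residual test would interrupt those orbits. We show that the test extends convergence to all contractions when $m=1$, but secures no contraction factor at all when $m\ge2$.

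Like [QLD26], our construction for $m\ge2$ prescribes a scalar orbit and cancels the stored residuals exactly. It also uses the classical observation that the multidimensional secant method [Wol59] degenerates when its points leave general position [OR70]. Failure is much easier to produce if one may choose among non-unique least-squares solutions [LZ26, Proposition S7.2]. We do not use that freedom.

**Safeguards.** Existing global guarantees rely on summable residual bounds [ZOB20, FZB20], nonmonotone globalization schemes [OTMD23, BL26], or sufficient decrease of an envelope [OPY\*20, TSP22]. Simple decrease of a residual is used for ADMM in [ZPOD19, OPY\*20]. Jia, Shehu and Yao [JSY26] note that a residual descent test maintains no rate certificate for the proximal point method. We are not aware of earlier work that decides whether simple decrease suffices for contractions, or that determines its worst-case rate.

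## 3. Algorithm

### 3.1. Preliminary

**ADMM and DR Splitting.** ADMM for a separable problem with penalty $1/\gamma$ is equivalent to DR splitting for a problem $\min_u\varphi_1(u)+\varphi_2(u)$ [TP20, Theorem 5.5]. When the ADMM constraint is $x=z$, the functions $\varphi_1,\varphi_2$ are the two terms of the target function. The DR map is

$$
\mathcal G(s)=s+v-u,\qquad u=\mathrm{prox}_{\gamma\varphi_1}(s),\quad v=\mathrm{prox}_{\gamma\varphi_2}(2u-s).
$$

We write $F=\mathcal G-I$, so that $\|F(s)\|=\|v-u\|$ is the primal residual norm. The DR envelope is

$$
\psi(s)=\varphi_1(u)+\varphi_2(v)+\tfrac1\gamma\langle s-u,v-u\rangle+\tfrac1{2\gamma}\|v-u\|^2 .
$$

**Contraction.** We consider the following assumptions:

- **(A.1)** $\varphi_1$ is convex with an $L$-Lipschitz gradient, and $\gamma L<1$.
- **(A.2)** $\varphi_2$ is proper, lower semicontinuous and convex.
- **(A.3)** One of $\varphi_1,\varphi_2$ is $\mu$-strongly convex.

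**Proposition 3.1.** *Under (A.1)–(A.3), $\mathcal G$ is $(1-1/\kappa)$-Lipschitz with $\kappa=2+4/(\gamma\mu)$.*

Sharper constants are known [Gis17]. Appendix A contains a short proof for completeness.

### 3.2. The Accelerated Solver

Write $g_k=\mathcal G(s_k)$, $f_k=F(s_k)$ and $r_k=\|f_k\|$. Let $W_k=\{\max(0,k-m),\dots,k\}$.

**Algorithm 1** [OPY\*20, Section 3.2]. Given $s_0$, repeat for $k=0,1,\dots$:

1. Find weights $\alpha_i$, $i\in W_k$, that minimize $\|\sum_i\alpha_if_i\|$ subject to $\sum_i\alpha_i=1$. Set $s_{\rm AA}=\sum_i\alpha_ig_i$.
2. Set $s_{k+1}=s_{\rm AA}$ if
$$\|F(s_{\rm AA})\|\le r_k, \tag{1}$$
and $s_{k+1}=g_k$ otherwise.

The envelope variant replaces (1) with

$$
\psi(s_{\rm AA})-\psi(s_k)\le-\nu_1r_k^2-\nu_2\|s_{\rm AA}-s_k\|^2. \tag{2}
$$

We use (1) unless stated otherwise. The case $m=0$ is ordinary ADMM.

## 4. Convergence Analysis

Our first result needs only the contraction property.

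**Theorem 4.1.** *Let $\kappa\ge1$, and let $\mathcal G$ be any $(1-1/\kappa)$-Lipschitz map on a real Hilbert space, with fixed point $s^*$. For $m=1$ and any $s_0$, Algorithm 1 satisfies*

$$
r_{k+N}\le\tfrac78\,r_k\qquad\text{for all }k\ge0\text{ and }N\ge64\,\kappa^{5/2}.
$$

*Since $\|s_k-s^*\|\le\kappa r_k$, the iterates converge r-linearly to $s^*$.*

The proof is in Appendix B. The exponent cannot be improved.

**Theorem 4.2.** *There is $\kappa_0$ with the following property. For every $\kappa\ge\kappa_0$ and $N\ge1$ there are a piecewise quadratic problem satisfying (A.1)–(A.3), in dimension at most $2N+2$, and a point $s_0\ne s^*$, such that $\mathcal G$ is $(1-1/\kappa)$-Lipschitz and Algorithm 1 with $m=1$ gives*

$$
r_0>r_1>\dots>r_N\ge\tfrac14\,r_0\exp\!\big(-2000\,N\kappa^{-5/2}\big).
$$

*Moreover, $\|s_0-s^*\|\le3r_0$.*

The proof is in Appendix C. For larger memories, convergence itself fails.

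**Theorem 4.3.** *For every $m\ge2$ and $c\in(0,1)$ there are a problem on $\mathbb R^m$ satisfying (A.1)–(A.3) and a point $s_0$ with the following properties.*

*(a) The functions $\varphi_1,\varphi_2$ are $C^2$ and subanalytic with bounded Hessians, and $\mathcal G$ is $c$-Lipschitz.*

*(b) Every least-squares problem in Algorithm 1 has a unique solution, and exactly one proposal is rejected.*

*(c) Both $r_k$ and $\psi(s_k)$ decrease strictly.*

*(d) The iterates converge to a point $\bar s$ with $F(\bar s)\ne0$.*

*Criterion (2) generates the same iterates when $\nu_1=0$ and $\nu_2\ge0$ is sufficiently small.*

The proof is in Appendix D.

To compare memories, let $E_m(\kappa,N)$ be the supremum of $r_N/r_0$ over all runs on problems that satisfy (A.1)–(A.3) and have a $(1-1/\kappa)$-Lipschitz DR map, in any dimension. Put $\varrho_m(\kappa)=\limsup_{N\to\infty}E_m(\kappa,N)^{1/N}$.

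**Corollary 4.4.** *As $\kappa\to\infty$, the worst-case rates are:*

| Memory | $m=0$ | $m=1$ | $m\ge2$ |
|---|---|---|---|
| $1-\varrho_m(\kappa)$ | $\kappa^{-1}$ | $\Theta(\kappa^{-5/2})$ | $0$ |

The first entry is attained by a scalar quadratic. The others follow from the three theorems.

**Remark 4.5.** The problems in Theorem 4.3 meet all assumptions on the functions and the penalty in the convergence theorems of [OPY\*20, Section 4]. The condition $\nu_1>0$ in those theorems therefore cannot be dropped.

**Remark 4.6.** On convex problems with a DR fixed point, ordinary DR splitting satisfies $r_N\le\|s_0-s^*\|/\sqrt{N+1}$. Algorithm 1 with $m=1$ has no dimension-free bound of this kind, at any rate. Indeed, for each $N$, taking $\kappa$ large in Theorem 4.2 gives $r_N\ge\|s_0-s^*\|/13$.

## 5. Examples

All our examples use the constraint $x=z$, with $\gamma=1$ and $\varphi_1=0$. Then $\mathcal G=\mathrm{prox}_{\varphi_2}$, and $\psi$ is the Moreau envelope of $\varphi_2$. The first two descriptions below are informal guides to Appendices C and D.

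**Slow Convergence with Memory One.** When two consecutive residuals have equal norms, the Anderson step is the midpoint of their images. In our example, two such steps produce a pair of iterates at distance about $\kappa^{-1/2}$, whose residuals differ by about $\kappa^{-3/2}$. The next step extrapolates with a weight of order $\kappa^{1/2}$ and recreates the starting configuration in a new direction. This requires the squared residual to decrease by only about $\kappa^{1/2}(\kappa^{-3/2})^2=\kappa^{-5/2}$.

**Stalling with Larger Memory.** If $m+1$ residuals in $\mathbb R^m$ are affinely independent, the weights cancel them exactly. The proposal is then an affine combination of the stored *iterates*. Once these lie in a hyperplane, accepted steps cannot leave it. We use a single rejection to enter such a hyperplane. Very small transversal components of the residual then steer the iterates to a non-solution.

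**A Nonconvex Cycle.** The contraction assumption in Theorem 4.1 cannot be replaced with the assumptions of [OPY\*20]. On $\mathbb R$, let

$$
F(s)=\begin{cases}1-s/4,&s\le1,\\ 3s/4,&1\le s\le4,\\ 5-s/2,&s\ge4.\end{cases}
$$

Then $I+F=h'$ for a strongly convex $h$. It is the proximal map of $\varphi_2=h^*-\frac12(\cdot)^2$, which is coercive and piecewise quadratic, with unique stationary point $10$. From $s_0=0$, Algorithm 1 with $m=1$ moves to $1$, rejects $4$, moves to $7/4$, accepts $0$, rejects $-28/5$, and moves to $1$ again. It repeats the cycle $0,1,7/4$ forever.

## 6. Concluding Remarks

Among positive memories, the residual test guarantees convergence on strongly convex problems exactly when $m=1$. Even then the solver can be slower than ADMM by a factor of order $\kappa^{3/2}$. A margin restores a guarantee at no extra cost. If (1) is replaced with $\|F(s_{\rm AA})\|\le(1-\eta)r_k$, then every step on a $c$-contraction multiplies the residual by at most $\max(c,1-\eta)$, for any memory.

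Our results have limitations. They concern worst cases, in exact arithmetic and without regularization of the least-squares problem. The examples are finely tuned and do not conflict with the good performance reported in [OPY\*20]. We do not know whether the exponent $5/2$ is attained in a fixed dimension, or whether stalling on contractions can persist under all small perturbations of the problem and the initial point.

## Appendix A: Proof for Proposition 3.1

Let $P=I-\mathrm{prox}_{\gamma\varphi_1}$ and $R=I-2P$, so that $\mathcal G=P+\mathrm{prox}_{\gamma\varphi_2}\circ R$. Differences at two points satisfy $\Delta s=\Delta u+\Delta P$. By (A.1), $\langle\Delta u,\Delta P\rangle\ge\|\Delta P\|^2$. Hence $\|\Delta P\|\le\frac12\|\Delta s\|\le\|\Delta u\|$, and

$$
\|\Delta R\|^2=\|\Delta s\|^2-4\langle\Delta u,\Delta P\rangle\le\|\Delta s\|^2 .
$$

If $\varphi_1$ is $\mu$-strongly convex, this improves to $\|\Delta R\|^2\le(1-\gamma\mu)\|\Delta s\|^2$. Then $\mathcal G=\frac12\big(I+(2\,\mathrm{prox}_{\gamma\varphi_2}-I)\circ R\big)$ is $(1-\gamma\mu/4)$-Lipschitz.

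If $\varphi_2$ is $\mu$-strongly convex, then $\mathrm{prox}_{\gamma\varphi_2}=\frac q2(I+N)$ with $q=1/(1+\gamma\mu)$ and $N$ nonexpansive. Thus $\mathcal G=\frac q2I+(1-q)P+\frac q2N\circ R$ is $\frac{1+q}2$-Lipschitz. Both constants are at most $1-1/\kappa$. ∎

## Appendix B: Proof for Theorem 4.1

Let $c=1-1/\kappa$. Since $\|F(\mathcal G(s))\|\le c\|F(s)\|$, the sequence $r_k$ is nonincreasing. We only need to consider indices with $r_k>0$. Put

$$
d_k=s_k-s_{k-1},\quad a_k=f_k-f_{k-1},\quad h_k=g_k-g_{k-1}=d_k+a_k,\quad \rho_k=r_{k-1}-r_k .
$$

From $\|h_k\|\le c\|d_k\|$ and $1-c^2\ge1/\kappa$ we obtain

$$
\|a_k\|\ge\|d_k\|/\kappa,\qquad -2\langle d_k,a_k\rangle\ge\|a_k\|^2+\|d_k\|^2/\kappa . \tag{3}
$$

The iteration is $s_{k+1}=g_k-t_kh_k$. Here $t_k=\theta_k:=\langle f_k,a_k\rangle/\|a_k\|^2$ after an acceptance, and $t_k=0$ after a rejection. The next lemma and (3) show inductively that $a_k\ne0$. Expanding $\|f_k-a_k\|^2$ gives

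$$
r_{k-1}^2-r_k^2=(1-2\theta_k)\|a_k\|^2 . \tag{4}
$$

In particular, $t_k\le\frac12$.

**Lemma B.1.** $\|d_{k+1}\|\ge r_k/\sqrt{5\kappa}$.

*Proof.* An ordinary step has length $r_k$. Otherwise $d_{k+1}=\bar f-\theta_kd_k$, where $\bar f=f_k-\theta_ka_k$ is orthogonal to $a_k$.

By (3), the cosine of the angle between $-d_k$ and $a_k$ is at least $\kappa^{-1/2}$. The distance from $\bar f$ to the line $\mathbb Rd_k$ is therefore at least $\kappa^{-1/2}\|\bar f\|$, and so $\|\bar f\|^2\le\kappa\|d_{k+1}\|^2$.

Also, $|\langle d_{k+1},a_k\rangle|=|\theta_k\langle d_k,a_k\rangle|\ge\frac12|\theta_k|\|a_k\|^2$, so $\|\theta_ka_k\|\le2\|d_{k+1}\|$. Hence

$$
r_k^2=\|\bar f\|^2+\|\theta_ka_k\|^2\le(\kappa+4)\|d_{k+1}\|^2 .\qquad∎
$$

The main tool is the length of the detour from $s_k$ to $g_k$ through $s_{k+1}$:

$$
\Gamma_k=\|s_{k+1}-s_k\|+\|g_k-s_{k+1}\|-r_k\ge0 .
$$

Call $k$ *interpolating* if $t_k\ge0$, and *extrapolating* otherwise. Set $X_k=\Gamma_k$ in the first case and $X_k=2|t_k|\|d_k\|$ in the second, with $X_0=\Gamma_0=0$. The triangle inequality gives $\Gamma_k\le2|t_k|\|h_k\|$. With (3) and $|t_k|\|a_k\|\le r_k$, this yields

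$$
\Gamma_k\le X_k\le2\kappa r_k .
$$

**Lemma B.2.** *If $k\ge1$ is interpolating, then*

$$
2X_k\le X_{k-1}+\rho_k-\|d_k\|/\kappa,\qquad \|d_{k+1}\|\ge r_k-\tfrac12(r_{k-1}+X_{k-1}). \tag{5}
$$

*If $k$ is extrapolating, then*

$$
\|d_k\|\big(\|d_k\|+X_k\big)\le\kappa^2(r_{k-1}^2-r_k^2),\qquad \|d_{k+1}\|\ge r_k-\tfrac12X_k . \tag{6}
$$

*Proof.* Let $q=g_{k-1}-s_k$. Then $f_k=h_k+q$ and $d_{k+1}=(1-t_k)f_k+t_kq$. For $0\le t_k\le\frac12$,

$$
\Gamma_k\le t_k\big(\|h_k\|+\|q\|-r_k\big)\le\tfrac12\big(\|h_k\|+\|q\|-r_k\big),
$$

because the bracket is nonnegative. Substituting $\|q\|=\Gamma_{k-1}+r_{k-1}-\|d_k\|$ and $\|h_k\|\le c\|d_k\|$ proves the first part of (5). The first part of (6) follows from (3) and (4).

Both remaining bounds follow from $\|d_{k+1}\|\ge r_k-|t_k|\|d_k\|$. For (5) we also use $\|d_k\|\le r_{k-1}+\Gamma_{k-1}$. ∎

*Proof of the theorem.* Scale so that $r_{k_0}=1$, and suppose $r_{k_0+N}>\frac78$. We show that $N<64\kappa^{5/2}$. On $I=\{k_0+1,\dots,k_0+N\}$ we have

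$$
\sum_I\rho_k\le\tfrac18,\qquad \sum_I(r_{k-1}^2-r_k^2)\le\tfrac{15}{64}.
$$

*Large indices.* By (6) and Lemma B.1, the sum of $X_k$ over the extrapolating indices in $I$ is at most $\frac{15}{64}\cdot\frac87\sqrt5\,\kappa^{5/2}<0.6\,\kappa^{5/2}$. Summing (5) over the other indices gives

$$
\sum_IX_k\le X_{k_0}+\tfrac18+1.2\,\kappa^{5/2}\le3.5\,\kappa^{5/2}.
$$

Call $k\in I$ *large* if $X_k>\frac14$. The number $\Lambda$ of large indices is at most $14\kappa^{5/2}$.

*Costly indices.* Call $k\in I$ *costly* if it is extrapolating and $\|d_k\|\ge\frac14$. By (6), the number $M$ of costly indices is at most $4\kappa^2$.

*The remaining indices.* The indices that are not large form at most $\Lambda+1$ maximal intervals $[p,q]\subset I$. The second parts of (5) and (6) show that $\|d_k\|\ge\frac14$ for $p+2\le k\le q+1$.

Delete from each interval its first two indices and its costly indices. What remains splits into maximal blocks of consecutive interpolating indices.

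Each block either ends $I$ or is followed by a costly index. This is clear if the block ends before $q$. If it ends at $q$ and $q+1\in I$, then $q+1$ is large. That index cannot be interpolating, since (5) would give $X_{q+1}\le\frac12(\frac14+\frac18)$. So it is costly. There are thus at most $M+1$ blocks.

Just before a block we have $X\le\frac14$, and inside it

$$
0\le2X_k\le X_{k-1}+\rho_k-\tfrac1{4\kappa}.
$$

Let $\ell=\lceil\log_2\kappa\rceil$. After $\ell$ steps of the block, $X$ is at most $\frac1{4\kappa}$ plus the sum of the $\rho_k$ over those steps. Each later step satisfies $X_k\le X_{k-1}+\rho_k-\frac1{4\kappa}$. Since $X\ge0$, the block has length at most $\ell+1+4\kappa\sum_{\rm block}\rho_k$.

Adding up, and using $\ell+1\le3\sqrt\kappa$, we get

$$
N\le\Lambda+2(\Lambda+1)+M+(M+1)(\ell+1)+\tfrac\kappa2\le\big(42+2+4+15+\tfrac12\big)\kappa^{5/2}.\qquad∎
$$

## Appendix C: Proof for Theorem 4.2

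Take $\gamma=1$, $\varphi_1=0$, $\mu=1/(\kappa-1)$ and $\delta=\sqrt{20\mu}$. All $O(\cdot)$ terms refer to $\delta\to0$ and have absolute constants.

We construct triples $(g_i,f_i,\Phi_i)$, consisting of an image, a residual and a function value, such that

$$
S(i,j):=\Phi_j-\Phi_i+\langle f_i,g_j-g_i\rangle>\tfrac\mu2\|g_j-g_i\|^2\qquad(i\ne j). \tag{7}
$$

For finitely many triples, we then use the standard interpolant (cf. [THG17])

$$
\varphi_2(z)=\max_i\Big\{\Phi_i-\langle f_i,z-g_i\rangle+\tfrac\mu2\|z-g_i\|^2\Big\}. \tag{8}
$$

It is $\mu$-strongly convex, and (7) gives $-f_i\in\partial\varphi_2(g_i)$. Hence $\mathcal G=\mathrm{prox}_{\varphi_2}$ maps $s_i:=g_i-f_i$ to $g_i$. Its Lipschitz constant is at most $1/(1+\mu)=1-1/\kappa$.

**Step 1: Directions.** Let $(e_j)$ be the standard basis of $\ell^2(\mathbb Z)$, and let $Te_j=e_{j+1}$. Define

$$
p_j=\tfrac12(e_j+2e_{j+1}+e_{j+2}),\qquad u_j=p_j-p_{j+1},\qquad u=u_0 .
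$$

The inner products we need are listed below. They vanish for all other $d$.

| $d$ | $-3$ | $-2$ | $-1$ | $0$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|---|---|---|
| $4\langle u,u_d\rangle$ | $-1$ | $-2$ | $1$ | $4$ | $1$ | $-2$ | $-1$ |
| $4\langle u,p_d\rangle$ | $0$ | $1$ | $3$ | $2$ | $-2$ | $-3$ | $-1$ |

Write $u_1=u/4-\omega e$, where $\omega=\sqrt{15}/4$ and $e$ is a unit vector orthogonal to $u$.

**Step 2: A three-step pattern.** For scalars $\xi,\zeta$, put

$$
w=-\delta u_1,\quad a=\delta^3(-e+\zeta u),\quad b=\delta\big(\tfrac\omega2e+\xi u\big),\quad t=w-a,
$$

$$
f_B=u+\tfrac13(4t+b),\quad f_A=f_B-b,\quad f_C=f_B+a,\quad \lambda=\frac{\|f_C\|}{\|f_B\|},\quad\tau=\frac{3\lambda}\delta .
$$

We impose

$$
\langle b,f_A+f_B\rangle=0,\qquad\langle a,f_C\rangle+\tau\|a\|^2=0. \tag{9}
$$

After division by $\delta$ and $\delta^3$ respectively, the left sides are smooth near $(\delta,\xi,\zeta)=0$. At $\delta=0$ they equal $2\xi$ and $\zeta$. The implicit function theorem gives a solution with $\xi,\zeta=O(\delta)$.

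It follows that $\|f_A\|=\|f_B\|$ and $\|f_B\|^2-\|f_C\|^2=(1+2\tau)\|a\|^2$. Therefore

$$
\lambda=1-3\delta^5+O(\delta^6). \tag{10}
$$

With $U=\lambda T$, define

$$
g_C=-\sum_{l\ge1}U^l(3t+a),\qquad g_B=g_C-w,\qquad g_A=g_B+2t-2f_B .
$$

Then $U^{-1}g_C=g_B-2t$ and $s_A=U^{-1}g_C-3u$. Consequently

$$
s_B=\tfrac12(U^{-1}g_C+g_A),\qquad s_C=\tfrac12(g_A+g_B),\qquad Us_A=g_C+\tau(g_C-g_B). \tag{11}
$$

For $j\ge0$, *round* $j$ consists of the points $A_j,B_j,C_j$ obtained by applying $U^j$ to these images and residuals. By (9), (4) and $\|Uf_A\|=\|f_C\|$, the Anderson coefficients at $B_j,C_j,A_{j+1}$ are $\frac12,-\tau,\frac12$. So (11) says that $A_0,B_0,C_0,A_1,\dots$ obeys the memory-one recursion. Its residual norms are nonincreasing.

Summation by parts gives

$$
\sum_{l\ge1}\lambda^lu_{l+i}=\lambda p_{i+1}-(1-\lambda)\sum_{l\ge1}\lambda^lp_{l+i+1}.
$$

The last term has norm at most $2\sqrt{1-\lambda}$. Since $3t+a=-3\delta u_1-2a$ and $a\in\mathrm{span}(u_0,u_1)$, we get

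$$
g_C=3\delta p_2+O(\delta^3),\qquad g_B=\delta(p_1+2p_2)+O(\delta^3),\qquad g_A=-2u+O(\delta).
$$

All three residuals equal $u+O(\delta)$.

**Step 3: Pairs in the same round.** Assign the values

$$
\Phi_B=\delta,\qquad\Phi_C=\delta-\langle f_B+\tfrac a2,w\rangle,\qquad\Phi_A=\delta+\langle f_B,g_B-g_A\rangle+\tfrac18\delta^2,
$$

multiplied by $\lambda^{2j}$ in round $j$. Thus $\Phi_C=\frac54\delta+O(\delta^2)$ and $\Phi_A=2+O(\delta)$. Using $2\langle b,f_B\rangle=\|b\|^2$, we find

$$
\begin{aligned}
S(B,C)=S(C,B)&=-\tfrac12\langle a,w\rangle=\tfrac\omega2\delta^4+O(\delta^5),\\
S(B,A)=\tfrac18\delta^2,\qquad S(C,A)&=\tfrac18\delta^2+O(\delta^3),\\
S(A,B)&=2\langle b,t\rangle-\|b\|^2-\tfrac18\delta^2=\tfrac{37}{64}\delta^2+O(\delta^3),\\
S(A,C)&=S(A,B)+S(B,C)-\langle b,w\rangle=\tfrac7{64}\delta^2+O(\delta^3).
\end{aligned}
$$

The right side of (7) is $\delta^4/40$ for the pair $B,C$, and $\delta^2/10+O(\delta^3)$ for the other pairs. So (7) holds within each round.

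**Step 4: Pairs in different rounds.** Write $S(i,j)=\Phi_j+\langle f_i,g_j\rangle+\Phi_i^*$, where $\Phi_i^*=-\Phi_i-\langle f_i,g_i\rangle$. For $i\in\{A,B,C\}$,

$$
\Phi_i^*=S(i,B)-\Phi_B-\langle f_i,g_B\rangle=\delta+O(\delta^2).
$$

Let $P$ be any point of round $i$. Put $d=j-i\ne0$, $x=\lambda^i$ and $y=\lambda^j$. Then

$$
\begin{aligned}
S(P,B_j)&=\delta\big(x^2+y^2+xy\langle u,p_{d+1}+2p_{d+2}\rangle\big)+O(\delta^2)(x^2+y^2),\\
S(P,C_j)&=\delta\big(x^2+\tfrac54y^2+xy\langle u,3p_{d+2}\rangle\big)+O(\delta^2)(x^2+y^2),\\
S(P,A_j)&=\delta x^2+2y^2-2xy\langle u,u_d\rangle+O(\delta^2)x^2+O(\delta)(xy+y^2).
\end{aligned}
$$

By the table, the inner products in the first two lines are at least $-\frac54$ and $-\frac32$. The one in the last line is nonpositive unless $|d|=1$. In that case it equals $\frac14$, and $x/y=1+O(\delta^5)$.

For small $\delta$, all three quantities are therefore at least $\delta(x^2+y^2)/5$. The right side of (7) is $O(\delta^2)(x^2+y^2)$, so (7) holds. The same estimates with $x=0$ or $y=0$ allow us to add the triple $(0,0,0)$, which makes $s^*=0$.

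**Step 5: Initialization.** Define

$$
g_1=g_A+3(s_B-g_A),\quad f_1=\vartheta(s_A-g_1),\quad g_0=g_1-f_1,\quad f_0=(1+\vartheta)f_1,
$$

where $\vartheta$ solves $\langle f_A,f_A-f_1\rangle=\frac13\|f_A-f_1\|^2$. At $\delta=0$ this equation has the simple root $\frac12$, so we can take $\vartheta=\frac12+O(\delta)$.

Then $s_1=g_0$, and the next two Anderson coefficients are $-1/\vartheta$ and $\frac13$. They give $s_2=s_A$ and $s_3=s_B$. Up to $O(\delta)$,

$$
g_0=3u,\qquad f_0=-3u,\qquad g_1=u,\qquad f_1=-2u .
$$

Assign $\Phi_0=6$ and $\Phi_1=1$. Since $\langle u,u_j\rangle\ge-\frac12$, the following hold up to $O(\delta)$:

- $S(0,1)=S(1,0)=1$.
- $S(0,P)=3$ and $S(1,P)=1$ when $P$ is $B_j$, $C_j$ or the origin.
- $S(0,A_j)\ge2y^2-3y+3$ and $S(1,A_j)\ge2y^2-2y+1$, where $y=\lambda^j$.
- $S(P,0)\ge\frac92$ and $S(P,1)\ge\frac12$ when $P$ is the origin or belongs to a round.

All these values are at least $\frac12-O(\delta)$. Hence (7) holds for every pair.

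**Step 6: Conclusion.** Keep the origin and the iterates $0,\dots,N$. They satisfy $r_k\ge\lambda^{k/3}\|f_A\|$, with $\|f_A\|=1+O(\delta)$, $r_0=3+O(\delta)$ and $\|s_0\|=6+O(\delta)$. By (10) and $20^{5/2}<2000$, the claimed bounds on $r_N$ and $\|s_0-s^*\|$ hold strictly for large $\kappa$.

To remove ties between residual norms, replace $f_k$ with $(1-\eta)^kf_k$, and recompute the iterates and images from $s_0$ by the Anderson recursion. These depend continuously on $\eta$, so the finitely many strict inequalities persist for small $\eta>0$.

Finally, define (8) on the span of the vectors $g_k,f_k$. Algorithm 1 accepts every proposal and generates the constructed iterates. ∎

## Appendix D: Proof for Theorem 4.3

We first construct sequences

$$
s_k=(x_k,y_k),\qquad f_k=(p_k,z_k)\in\mathbb R\times\mathbb R^{m-1},\qquad g_k=s_k+f_k .
$$

We then multiply their last $m-1$ coordinates by a small $\eta>0$ and fit a problem to them. Let $a=1-c/2$ and $K=m+2$. All weights $\alpha$ sum to one. We write $\mathrm{dir}(\cdot)$ for the direction space of an affine hull.

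At every step we ensure the following property:

**(P)** The vectors $f_i$, $i\in W_k$, are affinely independent. In each coordinate, either $\sum_i\alpha_if_i$ vanishes or $f_i$ is constant over $W_k$.

Under (P), $\sum_i\alpha_if_i$ is orthogonal to all differences $f_i-f_j$ in the window. So $\alpha$ is the unique least-squares solution, for every $\eta>0$.

For $k\ge m$, call a step *exact* if $\sum_i\alpha_if_i=0$, $\alpha_{k-m}\ne0$ and $\alpha_k\ne0$. Given such weights, the first equation determines $f_k$, and the proposal is $\sum_i\alpha_is_i$. If $f_{k-m},\dots,f_{k-1}$ is a basis, then (P) holds and $f_{k-m+1},\dots,f_k$ is again a basis.

**Step 1: Filling the window.** For a small $\delta>0$, set

$$
x_0=1,\qquad p_0=-a-\delta,\qquad x_1=c/2-\delta,\qquad p_i=-ax_i\quad(1\le i\le m+1).
$$

Let $x_2\in(0,x_1)$ be the zero of the line through $(x_0,p_0)$ and $(x_1,p_1)$, and let $\alpha^1$ be the corresponding weights. Choose any $x_2>x_3>\dots>x_{m+1}>0$.

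For $2\le k\le m$, the points $(x_i,p_i)$ with $i\in\{0,1,k\}$ are not collinear. So there are unique weights $\alpha^k$ supported on these indices such that

$$
\sum_i\alpha_i^kx_i=x_{k+1},\qquad\sum_i\alpha^k_ip_i=0 .
$$

Here $\alpha_0^k=-ax_{k+1}/\delta\ne0$. Also $\alpha_k^k\ne0$, because $x_{k+1}\ne x_2$.

For $1\le l\le m-1$, let coordinate $l$ of $z_k$ equal $1$ for $k\le l$. For $l<k\le m$, define it by requiring coordinate $l$ of $\sum_i\alpha_i^kz_i$ to vanish. Put $y_0=0$, $\alpha^0_0=1$ and $s_{k+1}=\sum_i\alpha_i^kg_i$ for $k\le m$. This agrees with the chosen $x_{k+1}$.

The vectors $\bar f_k=\sum_i\alpha_i^kf_i$, $0\le k<m$, form a triangular basis of $\mathbb R^m$. Hence $f_0,\dots,f_{m-1}$ is a basis, (P) holds so far, and step $m$ is exact. Since $s_{k+1}=\sum_i\alpha^k_is_i+\bar f_k$, the points $s_0,\dots,s_m$ are affinely independent. Since $\alpha_0^m\ne0$, so are $s_1,\dots,s_{m+1}$.

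We claim that

$$
\mathrm{dir}(s_2,\dots,s_{m+1})\ne V:=\mathrm{span}(f_2,\dots,f_m). \tag{12}
$$

Suppose not. An affine function $h$ whose zero set is $\mathrm{aff}(s_2,\dots,s_{m+1})$ then vanishes at $g_m$, but not at $g_0=s_1$. Apply $h$ to the definitions of $s_2$ and $s_{m+1}$. Both $(\alpha_0^1,\alpha_1^1)$ and $(\alpha_0^m,\alpha_1^m)$ are orthogonal to $(h(g_0),h(g_1))\ne0$, so they are proportional. This gives $\alpha_0^mp_0+\alpha_1^mp_1=0$ and hence $\alpha_m^mp_m=0$, a contradiction.

**Step 2: Entering a hyperplane.** At step $m+1$, consider weights on $\{1,\dots,m+1\}$ with $\sum_i\alpha_ix_i=0$. They also satisfy $\sum_i\alpha_ip_i=0$. Write $d(\alpha)=\sum_i\alpha_is_i-s_{m+1}$.

There are such weights $\alpha^\circ$ with

$$
\alpha_1^\circ=0,\qquad\alpha_2^\circ\ne0,\qquad\alpha^\circ_{m+1}\ne0,\qquad d(\alpha^\circ)\notin V .
$$

Indeed, subject to $\alpha_1=0$, each of the other three conditions fails only on a proper affine subset. For the two nonzero weights, this is seen from the solution supported on $\{2,m+1\}$. For the last condition, $d(\alpha)$ ranges over the vectors in $\mathrm{dir}(s_2,\dots,s_{m+1})$ with first coordinate $-x_{m+1}\neq0$. These span that space, so (12) applies.

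For $\alpha$ near $\alpha^\circ$, define $f_{m+1}$ by $\sum_i\alpha_if_i=0$, and consider the linear system

$$
\tau\,d(\alpha)=\sum_{i=2}^{m+1}\lambda_if_i,\qquad\sum_{i=2}^{m+1}\lambda_i=1
$$

in the unknowns $\tau,\lambda$. At $\alpha^\circ$, the vectors $f_2,\dots,f_{m+1}$ are affinely independent with affine hull $V$. The system is then nonsingular, with solution $\tau=0$ and $\lambda_i=\alpha_i^\circ$.

Fix $\alpha$ close to $\alpha^\circ$ with $\alpha_1\ne0$, and use it for an exact step. This gives $s_K=s_{m+1}+d$ with $d=d(\alpha)$ and $x_K=0$. By continuity, $\lambda_2\ne0$ and $\tau$ is as small as we wish. Moreover $\tau\ne0$, because $f_2,\dots,f_{m+1}$ is now a basis.

The points $s_2,\dots,s_K$ are affinely independent. Let $H=\mathrm{aff}(s_3,\dots,s_K)$. This is a hyperplane whose direction space contains $d$. Choose

$$
f_K=\sum_{i=2}^{m+1}\lambda_i'f_i\in\mathrm{dir}(H)
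$$

close to $\tau d$, such that

$$
\sum_i\lambda_i'\ne1,\qquad\lambda_2'\ne0,\qquad s_K+f_K\notin\mathrm{aff}(s_4,\dots,s_K).
$$

Each condition excludes a proper affine subset of $\mathrm{dir}(H)$.

Property (P) holds at step $K$ with weights $(-\lambda',1)/(1-\sum_i\lambda_i')$. Since $p_K=-a\sum_i\lambda_i'x_i$ and $x_K=0$, the first coordinate of the proposal is

$$
X=\frac{p_K}{a\,(1-\sum_i\lambda'_i)} .
$$

As $f_K\to\tau d$, we have $p_K\to-\tau x_{m+1}\ne0$ and $|X|\to\infty$. So we can make $p_K\ne0$ arbitrarily small and $|X|$ arbitrarily large.

This proposal will be rejected, so we set $s_{K+1}=g_K\in H$. Now $f_3,\dots,f_K$ is a basis, and both $s_3,\dots,s_K$ and $s_4,\dots,s_{K+1}$ are affine bases of $H$.

**Step 3: Stalling in the hyperplane.** Let $x^\circ=p_K/a$. The point $x_{K+1}=p_K$ lies strictly between $0$ and $x^\circ$. Fix $\bar x$ strictly between $x_{K+1}$ and $x^\circ$. Put $\xi=\pm(x-\bar x)$, with the sign that makes $\xi$ positive at $x_{K+1}$.

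Complete $\xi$ to affine coordinates on $H$, and let $M(\xi)\in H$ have coordinates $(\xi,\xi^2,\dots,\xi^{m-1})$. Define

$$
Q(\xi)=p_K-ax+\xi^m=b_0+b_1\xi+\xi^m,\qquad b_0\ne0 .
$$

For $k\ge K+2$ we take $s_k=M(\xi_k)$ and $p_k=Q(\xi_k)$. The numbers $\xi_k>0$ are small and decreasing, and are chosen as follows.

Let $\ell_k$ be the affine function on $H$ with $\ell_k(s_i)=p_i$ for $k-m<i\le k$. If $p_k\ne\ell_{k-1}(s_k)$, then for any $s_{k+1}\in H$ there are unique weights on $W_k$ with

$$
\sum_i\alpha_is_i=s_{k+1},\qquad\sum_i\alpha_ip_i=0. \tag{13}
$$

If $\alpha_k=0$, then $\ell_{k-1}(s_{k+1})=0$. If $\alpha_{k-m}=0$, then $\ell_k(s_{k+1})=0$.

Choose $p_{K+1}\ne\ell_K(s_{K+1})$ close to the nonzero number $p_K-ax_{K+1}$. Then, for $k\ge K+1$, choose $\xi=\xi_{k+1}$ so that

$$
\ell_{k-1}(M(\xi))\ne0,\qquad\ell_k(M(\xi))\notin\{0,Q(\xi)\},\qquad M(\xi)\notin\mathrm{aff}(s_{k-m+2},\dots,s_k).
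$$

A nonzero affine function on $H$ restricts to a nonzero polynomial of degree less than $m$ along $M$. So only finitely many values of $\xi$ are excluded. With these choices, all $\ell_k$ are well defined, and (13) gives exact steps that determine $z_k$ for all $k\ge K+1$.

Once all nodes of $\ell_k$ lie on the curve, $\ell_k(M(\xi))=Q(\xi)-\prod_i(\xi-\xi_i)$. Since $b_0\ne0$ and the nodes are small, the conditions eventually hold for every $0<\xi<\xi_k$. We may therefore take $\xi_{k+1}=q\xi_k$ with $q=\frac12$ for all large $k$.

**Step 4: The residuals lie on an analytic curve.** For large $k$, let $\xi=\xi_{k-m}$ and $A(t)=\sum_{i=0}^m\alpha_{k-m+i}t^i$. The normalization of the weights and (13) say that

$$
A(q^j)=q^{j(m+1)}\quad(0\le j<m),\qquad\xi^mA(q^m)=-(b_0+b_1q^{m+1}\xi).
$$

Thus

$$
\xi^mA=\xi^mA_0-(b_0+b_1q^{m+1}\xi)A_1
$$

for fixed polynomials $A_0,A_1$, where $A_1$ has degree $m$ and roots $1,q,\dots,q^{m-1}$.

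A convergent series $Z(\xi)=\sum_{j\ge0}c_j\xi^j$ therefore satisfies $\sum_i\alpha_iZ(\xi_i)=0$ for all large $k$, provided that

$$
b_0A_1(q^j)\,c_j=A_0(q^{j-m})\,c_{j-m}-b_1q^{m+1}A_1(q^{j-1})\,c_{j-1}\qquad(j\ge0).
$$

Coefficients with negative index are zero. For $j<m$ these equations hold automatically. For $j\ge m$, the numbers $A_1(q^j)$ are bounded away from zero. Hence $c_0,\dots,c_{m-1}$ are free, and the later coefficients grow at most geometrically.

This gives $m$ independent functions analytic near $0$. By the identity theorem, their values along any tail of $(\xi_k)$ are independent too. They thus span all solutions of the order-$m$ recurrence $\sum_i\alpha_iz_i=0$ for large $k$.

Consequently there are compactly supported, piecewise analytic $C^2$ functions $Y,Z:\mathbb R\to\mathbb R^{m-1}$ with

$$
Y(x_k)=y_k,\qquad Z(x_k)=z_k\qquad\text{for all }k.
$$

Near $\bar x$ we use $M$ and the analytic solutions. Elsewhere we interpolate finitely many values, at distinct points, by polynomial pieces.

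**Step 5: Fitting a problem.** The quantity $p_k+ax_k$ equals $-\delta$ at $x_0$, zero at $x_1,\dots,x_{m+1}$, and $p_K$ at $x_K$. It is close to $p_K$ at $x_{K+1}$, and equals $p_K+\xi_k^m$ afterwards.

Take $\delta$, $p_K$, the perturbation of $p_{K+1}$, and $\xi_{K+2}$ sufficiently small, in this order. Then there is a piecewise polynomial $C^1$ function $P$ with

$$
P(x_k)=p_k,\qquad P(x^\circ)=0,\qquad|P'+a|\le c/4 .
$$

Let $\Psi(x)=-\int_{x^\circ}^xP$. On either side of $x^\circ$, both $|P|$ and $\Psi$ increase strictly with the distance from $x^\circ$.

The points $x_0,\dots,x_{m+1}$ move monotonically toward $x^\circ$, and so do $x_K,x_{K+1},\dots$. Since $|x^\circ|$ is much smaller than $x_{m+1}$, the step from $x_{m+1}$ to $x_K=0$ also decreases both functions.Thus $|P(x_k)|$ and $\Psi(x_k)$ decrease strictly, and $P(\bar x)\ne0$. Moreover, $|P(X)|>|p_K|$ and $\Psi(X)>\Psi(x_K)$ once $|X|$ exceeds a constant depending only on $c$.

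Let $\chi$ be a compactly supported, piecewise polynomial $C^2$ function on $\mathbb R^{m-1}$ that equals $1$ near $0$. Define

$$
\psi(x,y)=\Psi(x)+\tfrac a2\|y\|^2-\eta\,\chi(y)\langle aY(x)+Z(x),y\rangle+\eta^2\!\int_0^x\!\langle aY'+Z',Y\rangle .
$$

For small $\eta$, direct differentiation gives

$$
-\nabla\psi\big(x,\eta Y(x)\big)=\big(P(x),\eta Z(x)\big). \tag{14}
$$

Also $\nabla^2\psi=\mathrm{diag}(-P',aI)+O(\eta)$ uniformly. So $h=\frac12\|\cdot\|^2-\psi$ satisfies $\frac c8I\preceq\nabla^2h\preceq cI$.

Set $\gamma=1$, $\varphi_1=0$ and $\varphi_2=h^*-\frac12\|\cdot\|^2$. Then $\varphi_2$ is $C^2$ and strongly convex, with bounded Hessian. Its Moreau envelope is $\psi$, and

$$
\mathcal G=\mathrm{prox}_{\varphi_2}=\nabla h=I-\nabla\psi
$$

is $c$-Lipschitz. The function $h$ consists of finitely many polynomial and restricted analytic pieces. Hence $h$, its conjugate and $\varphi_2$ are globally subanalytic. This proves (a).

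By (14), the points $(x_k,\eta y_k)$ have residuals $(p_k,\eta z_k)$. Along the curve $y=\eta Y(x)$, the functions $\|F\|^2$ and $\psi$ differ from $P^2$ and $\Psi$ by $O(\eta^2)$ in the $C^1$ norm. The derivatives of $P^2$ and $\Psi$ do not vanish on the closed interval between $0$ and $\bar x$, which contains all but finitely many $x_k$. For small $\eta$, both merit functions therefore decrease strictly along the whole sequence. Both increase at the proposal of step $K$.

By (P) and induction, Algorithm 1 generates exactly the points $(x_k,\eta y_k)$ and rejects only at step $K$. This proves (b) and (c). The limit is $(\bar x,\eta Y(\bar x))$, whose residual has first coordinate $P(\bar x)\ne0$. This proves (d).

Finally, for $k\ge K$ the decrease of $\psi$ is at least a constant multiple of $|x_{k+1}-x_k|$, while the step length is at most a constant multiple of the same quantity. The finitely many earlier steps have strict decrease. So all accepted steps also satisfy (2) with $\nu_1=0$ and small $\nu_2\ge0$, and the proposal at step $K$ violates it. ∎
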